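\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hj}{H^{\mathrm{joint}}}
\newcommand{\Ha}{H^{\mathrm{add}}}
\newcommand{\DET}{\mathrm{DET}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\quad}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{\sffamily\bfseries The Price of Additive Positional Embeddings\\ in\\ Single-Layer Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

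\begin{abstract}
Does it matter how position enters an attention layer? The standard \emph{additive} embedding adds a position vector to a token vector, while a \emph{joint} embedding gives each token--position pair its own vector. We compare the two by the number of heads they need in a one-layer attention-only transformer, with dimension and precision unbounded.

Over three letters, we give an explicit function of length-$n$ strings that three joint heads compute and that requires $\Omega(n^{1/8})$ additive heads, even under a constant-margin promise. It is one case of a dichotomy. Every task decided with a margin by the letter frequencies in a fixed number of blocks needs $O(1)$ joint heads. It needs either $O(1)$ or $n^{\Omega(1)}$ additive heads, and we give the exact criterion. Over two letters, we determine the price exactly: $2^k-1$ additive heads simulate any $k$ joint heads at every length, and $2^k-2$ do not. The previous simulation used $O(n^k)$ heads.

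The lower bounds share one tool. A discrete Markov inequality lets us freeze a few positions and average over all the others, preserving the signs we need and adding no head. An averaged additive layer satisfies the ultrahyperbolic equation, however many heads it has.
\end{abstract}

\section{Introduction}

Attention sees word order only through positional information. The original transformer supplies it by adding a position vector to each token vector~\cite{vaswani}. When dimension is unlimited this seems to lose nothing, since the two vectors can be placed in orthogonal subspaces. However, a head with a fixed query then weighs letter $\sigma$ at position $i$ by a product $p_it_\sigma$. It cannot prefer one letter in one place and another letter elsewhere. The question is how many extra heads make up for this.

Rajaraman, Sundaram, and Tesfaye~\cite{rst} study the \emph{head complexity} of a function, the fewest heads with which one attention layer computes it, for both additive and joint embeddings. Their results treat the two alike. Parity on $n$ bits costs $n$ heads in both, and almost every function costs $2^n/\operatorname{poly}(n)$ in both. We show that the two regimes are in fact far apart, and that the size of the gap changes abruptly between two letters and three.

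\subsection{Summary of Results}

All lower bounds allow arbitrary real weights, arbitrary dimension, and arbitrary position vectors, chosen anew for each length.

\begin{itemize}
\item \textbf{Three letters: three heads against $n^{1/8}$.} The sign of a $2\times2$ determinant of centered letter frequencies is computed by three joint heads, and needs $\Omega(n^{1/8})$ additive heads (Theorems~\ref{thm:det-lb} and~\ref{thm:det-ub}). The bound holds even if the determinant is promised to be bounded away from zero. Six heads with rotary positional encoding also compute the function.

\item \textbf{A dichotomy for counting tasks.} Consider any task decided with a margin by the letter frequencies in a fixed number of blocks. A constant number of joint heads always suffices. If the two classes carry distributions with the same rank-one projections, the task needs $n^{\Omega(1)}$ additive heads. Otherwise it needs $O(1)$ (Theorem~\ref{thm:dichotomy}).

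\item \textbf{Two letters: exactly $2^k-1$.} Every Boolean function with $k$ joint heads has an additive realization with $2^k-1$ heads, and an explicit family needs that many (Theorems~\ref{thm:bin-lb} and~\ref{thm:bin-ub}). Over three or more letters, no length-independent simulation exists for any $k\ge2$ (Theorem~\ref{thm:two}).

\item \textbf{Symmetrization at no cost in heads.} A layer with arbitrary positional embeddings can be replaced, on any prescribed small set of frequency tables, by one that sees only block frequencies and has the same number of heads (Theorem~\ref{thm:transfer}).
\end{itemize}

These bounds separate two embedding regimes. None is superlinear in $n$, and they do not settle the problem, posed in~\cite{rst}, of finding an explicit function that needs $2^{\Omega(n)}$ heads.

\subsection{Closest Prior Work}

The model, the two regimes, and the reduction to a sum of ratios are taken from~\cite{rst}. That paper simulates $k$ joint heads on $n$ bits by $O(n^k)$ additive heads, and gives no lower bound for the simulation. Viswanathan, Dimitrov, Rocca, and Sirikonda~\cite{vdrs} characterize binary additive heads as ratios whose denominators have slopes of one sign. They also give a ten-bit function of threshold degree two that needs at least three additive heads. The parity bounds of Hsu~\cite{hsu}, Hsu and Xu~\cite{hsuxu}, and~\cite{rst} use the degree of the polynomial obtained by clearing denominators. That degree bound is the same in both regimes, so it cannot separate them. We know of no earlier unbounded separation over a fixed alphabet.

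\subsection{Overview of Techniques}

\paragraph{The transfer (Section~\ref{sec:transfer}).}
The usual way to remove position from a counting problem is to average over permutations~\cite{mp}, but this multiplies the number of heads. We average the \emph{inputs} to the heads instead. This evaluates the layer at fractional points, where at unbounded precision its sign could be unrelated to its sign on any string. We show that freezing polynomially many positions, in the number of heads and test points, prevents this.

\paragraph{The obstruction (Sections~\ref{sec:three} and~\ref{sec:dichotomy}).}
Let $X$ be the block-by-letter matrix of frequencies. An averaged additive head is a derivative of $\log(c+p^\top Xt)$ in the parameters $(c,p,t)$. Its mean under a distribution on $X$ therefore depends only on the laws of the rank-one projections $p^\top Xt$. A random rotation and a random reflection of the plane have the same rank-one projections and opposite determinants.

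\paragraph{Counting derivatives (Section~\ref{sec:binary}).}
Over two letters, every linear form in the frequencies has rank one up to a constant, and this obstruction disappears. We expand the layer at a point outside the domain where the decision surface is highly singular and no additive head has a pole. At that point each head accounts for two dimensions of partial derivatives, and $2^{k+1}-2$ are needed.

\section{Preliminaries}

\subsection{Inputs, embeddings, and the model}

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. An input $x\in\Sigma^n$ is followed by a fixed query token with embedding $v_?$. Letter $\sigma$ at position $i$ has embedding $\Phi(\sigma,i)$. The embedding is \emph{joint} if these vectors are arbitrary, and \emph{additive} if $\Phi(\sigma,i)=\tau_\sigma+\pi_i$. Let $U$ have the $n+1$ embedded tokens as rows. As in~\cite{rst}, a $K$-head layer outputs $1$ exactly when
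\[
F(x)=\Bigl\langle w,\ \sum_{j=1}^K\mathrm{Softmax}(v_?A_jU^\top)\,UV_j\Bigr\rangle>0,
\]
where $w$ is the difference of the two output rows. Write $\Hj(f)$ and $\Ha(f)$ for the least $K\ge1$ with which a layer computes $f$. If $f$ is partial, the layer must be correct on its domain.

\subsection{Scalar normal form}

Each head gives every token a weight $r>0$ and a scalar value $u$, so
\begin{equation}\label{eq:normal}
F(x)=\sum_{j=1}^K\frac{r^j_?u^j_?+\sum_i r^j_{x_i,i}u^j_{x_i,i}}{r^j_?+\sum_i r^j_{x_i,i}}.
\end{equation}
Scores and values are linear in the embedding. Each head of an additive layer therefore has
\begin{equation}\label{eq:additive}
r_{\sigma,i}=p_it_\sigma,\qquad u_{\sigma,i}=\alpha_i+\beta_\sigma,\qquad p_i,t_\sigma>0.
\end{equation}
Conversely, orthonormal embeddings realize every table~\eqref{eq:normal} jointly, and orthonormal $\tau_\sigma,\pi_i,v_?$ realize every table~\eqref{eq:additive} additively. Subtracting a small constant from all values of one head keeps the outputs and makes $F$ nonzero on all of $\Sigma^n$. We always assume this has been done.

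Call a function on $\Sigma^n$ \emph{affine} if it has the form $a_0+\sum_ia_i(x_i)$. Part~(b) below is contained in~\cite[Theorem~1]{vdrs}.

\begin{lemma}[Building heads]\label{lem:build}
Let $a,b$ be affine, with $b>0$ on $\Sigma^n$.
\begin{enumerate}
\item[(a)] The ratio $a/b$ is one joint head.
\item[(b)] If $q=2$ and $b$ is strictly increasing in every bit, then $a/b$ is one additive head.
\item[(c)] The function $a$ is a limit of sums of $q-1$ additive heads.
\end{enumerate}
\end{lemma}
\noindent\emph{The proof is in Appendix~\ref{app}.}

\subsection{Histograms and fractions}

Let $n=dm$, and partition the positions into blocks $B_1,\dots,B_d$ of size $m$. The \emph{histogram} $h(x)$ is the $d\times q$ matrix whose $(l,\sigma)$ entry is the frequency of $\sigma$ in $B_l$. It lies in the polytope $\X$ of row-stochastic matrices. We use the $\kappa=d(q-1)$ entries with $\sigma\ne0$ as coordinates on $\X$, and measure distance by their maximum norm.

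\begin{definition}
A \emph{$K$-fraction} is a function $G=\sum_{j=1}^Ka_j/b_j$ on $\X$, where $a_j,b_j$ are affine and $b_j>0$ on $\X$. Its \emph{numerator} is the polynomial $G\prod_jb_j$, of degree at most $K$. It is \emph{additive} if each term has the form
\begin{equation}\label{eq:frac}
\frac{a(X)}{b(X)}=\frac{\dot c+\dot p^\top Xt+p^\top X\dot t}{c+p^\top Xt},\qquad c>0,\quad p\in\R_{\ge0}^d,\quad t\in\R_{>0}^q,
\end{equation}
with arbitrary real $\dot c,\dot p,\dot t$.
\end{definition}

We use two classical facts. \emph{Markov's inequality} says that a polynomial $\phi$ of degree at most $D$ satisfies $\max_I|\phi'|\le(2D^2/|I|)\max_I|\phi|$ on any interval $I$. The \emph{Shapley--Folkman lemma}~\cite{starr} says that for finite sets $S_i\subset\R^\rho$, each point of $\sum_i\conv S_i$ equals $\sum_iy_i$ with $y_i\in\conv S_i$ for all $i$ and $y_i\in S_i$ for all but at most $\rho$ indices.

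\section{From Strings to Histograms}\label{sec:transfer}

\subsection{A discrete Markov inequality}

A polynomial such as $x_1^2-x_1$ vanishes on the Boolean cube although its derivative does not. We show that for polynomials in few linear forms, only few positions can cause this behavior.

\begin{lemma}\label{lem:markov}
Let $w_{i,\sigma}\in\R^\rho$ for $i\in[n]$ and $\sigma\in\Sigma$, let $E_i=\{w_{i,\sigma}-w_{i,\sigma'}:\sigma,\sigma'\in\Sigma\}$, and let $D\ge1$ be an integer. There is a set $J\subseteq[n]$ with $|J|\le64q\rho^2D^3$ and the following property. Put
\[
\zeta_z=\sum_{i\in J}w_{i,z_i}\quad(z\in\Sigma^J),\qquad \|\Psi\|=\max_z|\Psi(\zeta_z)|.
\]
Then every polynomial $\Psi$ on $\R^\rho$ of degree at most $D$ satisfies
\begin{equation}\label{eq:markov}
\|\partial_v\Psi\|\le\frac{\|\Psi\|}{4\rho}
\end{equation}
for all $i\notin J$ and $v\in E_i$.
\end{lemma}

\begin{proof}
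Let $T=64q\rho D^2$.

\step{Step 1: Choose $J$.} We select $DT$ disjoint groups of positions in turn. Consider the union of the sets $E_i$ over the positions not yet selected. From it choose a basis of its span with maximum volume, and assign each basis vector to one position that supplies it. These positions form the next group, which is empty if the span is zero. A group has at most $\rho$ positions, and each supplies fewer than $q$ basis vectors. By Cramer's rule, every vector in the union is a combination of the basis with coefficients in $[-1,1]$.

Let $J_a$ be the union of the $a$th run of $T$ consecutive groups, and let $J=J_1\cup\dots\cup J_D$. Then $|J|\le DT\rho$, as required.

We prove by induction on $a$ that~\eqref{eq:markov} holds whenever $\deg\Psi\le a$ and $i\notin J_1\cup\dots\cup J_a$. The case $a=0$ is trivial. Let $1\le a\le D$, fix $\Psi$ of degree at most $a$, and define
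\[
o_i(z)=\max_{v\in E_i}|\partial_v\Psi(\zeta_z)|,\qquad \lambda_i=\max_zo_i(z),\qquad R=\max_z\sum_{i\in J_a}o_i(z).
\]

\step{Step 2: Exchange the sum and the maximum.} Each $E_i$ is symmetric, so for $i\in J_a$ we can choose $z^i$ and $v_i\in E_i$ with $\partial_{v_i}\Psi(\zeta_{z^i})=\lambda_i$. The matrix $\bigl(\nabla\Psi(\zeta_{z^i})\cdot v_{i'}\bigr)_{i,i'\in J_a}$ has rank at most $\rho$ and absolute row sums at most $R$. It thus has at most $\rho$ nonzero eigenvalues, each of modulus at most $R$. Taking its trace gives
\begin{equation}\label{eq:trace}
\sum_{i\in J_a}\lambda_i\le\rho R.
\end{equation}

\step{Step 3: Compare derivatives with differences.} Fix $z$. Each element of $E_i$ is a difference of two vectors of the form $w_{i,\sigma}-w_{i,z_i}$. So for $i\in J_a$ there is a letter $\sigma_i$ such that $v=w_{i,\sigma_i}-w_{i,z_i}$ satisfies $|\partial_v\Psi(\zeta_z)|\ge o_i(z)/2$. Let $\delta_i=\Psi(\zeta_z+v)-\Psi(\zeta_z)$. Since $\partial_v\Psi$ has degree at most $a-1$, the induction hypothesis gives $\|\partial_v^s\Psi\|\le(4\rho)^{1-s}\lambda_i$ for $s\ge1$. Taylor's formula now yields
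\begin{equation}\label{eq:taylor}
\tfrac12o_i(z)\le|\delta_i|+\sum_{s\ge2}\frac{(4\rho)^{1-s}}{s!}\lambda_i\le|\delta_i|+\frac{\lambda_i}{4\rho}.
\end{equation}
For $S\subseteq J_a$, change each $z_i$ with $i\in S$ to $\sigma_i$, independently with probability $\tau$. The expected value of $\Psi$ is a polynomial in $\tau$ of degree at most $D$. It is bounded by $\|\Psi\|$ on $[0,1]$, and its derivative at $0$ is $\sum_{i\in S}\delta_i$. Applying Markov's inequality to the positive and the negative $\delta_i$ separately gives $\sum_{i\in J_a}|\delta_i|\le4D^2\|\Psi\|$. Sum~\eqref{eq:taylor} over $J_a$, use~\eqref{eq:trace}, and maximize over $z$. The result is $R/2\le4D^2\|\Psi\|+R/4$, so $R\le16D^2\|\Psi\|$.

\step{Step 4: Pass to the later positions.} Let $v\in E_i$ with $i\notin J_1\cup\dots\cup J_a$. By Step~1, each of the $T$ groups $I$ in $J_a$ gives $|\partial_v\Psi(\zeta_z)|\le q\sum_{i'\in I}o_{i'}(z)$. Averaging over the groups gives $\|\partial_v\Psi\|\le qR/T\le\|\Psi\|/(4\rho)$.
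\end{proof}

\subsection{The transfer theorem}

\begin{theorem}[Transfer]\label{thm:transfer}
Let $F$ be given by a $K$-head layer on $\Sigma^{dm}$, and let $\Gamma\subset\X$ be finite and nonempty. There is a $K$-fraction $G$, additive if the layer is additive, such that each $X\in\Gamma$ has a string $x$ with
\[
\sign G(X)=\sign F(x),\qquad \|h(x)-X\|_\infty\le\frac{65\,q\,(2K+dq)^2\,(K|\Gamma|)^3}{m}.
\]
\end{theorem}

\begin{proof}
Let $\rho=2K+dq$. For $i\in B_l$, let $w_{i,\sigma}\in\R^\rho$ list the numbers $r^j_{\sigma,i}$ and $r^j_{\sigma,i}u^j_{\sigma,i}$ for all $j$, followed by the indicator vector of $(l,\sigma)$. Clearing denominators in~\eqref{eq:normal} gives a polynomial $\Pi$ on $\R^\rho$, of degree at most $K$, with
\[
\sign F(x)=\sign\Pi\Bigl(\sum_iw_{i,x_i}\Bigr).
\]
Take $J$ from Lemma~\ref{lem:markov} with $D=K|\Gamma|$.

\step{Step 1: Average and round outside $J$.} For $X\in\X$, put
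\[
y(X)=\sum_{l=1}^d\ \sum_{i\in B_l\setminus J}\ \sum_{\sigma}X_{l\sigma}w_{i,\sigma}.
\]
By the Shapley--Folkman lemma, $y(X)=\hat y_X+v_X$. Here $\hat y_X=\sum_{i\notin J}w_{i,x_i^X}$ for some assignment $x^X$ of letters outside $J$, and $v_X$ is a sum of at most $\rho$ points from the sets $\conv E_i$ with $i\notin J$. By~\eqref{eq:markov}, $\|\partial_{v_X}\Psi\|\le\|\Psi\|/4$ for every $\Psi$ of degree at most $D$.

\step{Step 2: Freeze $J$.} Consider the polynomial
\[
\Psi(\zeta)=\prod_{X\in\Gamma}\Pi(\zeta+\hat y_X).
\]
It has degree at most $D$. It is nonzero at every $\zeta_z$, because each factor is then the value of $\Pi$ at a string. Choose $z$ with $|\Psi(\zeta_z)|=\|\Psi\|$. For $X\in\Gamma$ and $0\le\tau\le1$, Taylor's formula gives
\[
|\Psi(\zeta_z+\tau v_X)-\Psi(\zeta_z)|\le(e^{1/4}-1)\|\Psi\|<|\Psi(\zeta_z)|.
\]
No factor of $\Psi$ vanishes on this segment. In particular,
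\begin{equation}\label{eq:same}
\sign\Pi(\zeta_z+y(X))=\sign\Pi(\zeta_z+\hat y_X).
\end{equation}

\step{Step 3: Read off the fraction.} Let $G(X)$ be~\eqref{eq:normal} with the sums over positions replaced by the corresponding coordinates of $\zeta_z+y(X)$. This is a $K$-fraction. By~\eqref{eq:same}, its sign at $X\in\Gamma$ is that of $F$ at $x=(z,x^X)$. The last $dq$ coordinates show that the number of occurrences of $\sigma$ in block $l$ of $x$ differs from $mX_{l\sigma}$ by at most $|J|+\rho$. This gives the distance bound.

Finally, a head of the form~\eqref{eq:additive} becomes a term of the form~\eqref{eq:frac}. The $l$th entries of the new vectors $p$ and $\dot p$ are the sums of $p_i$ and of $p_i\alpha_i$ over $B_l\setminus J$, and $\dot t_\sigma=t_\sigma\beta_\sigma$. The query and the frozen positions supply $c$ and $\dot c$.
\end{proof}

\begin{corollary}[Limit form]\label{cor:limit}
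Let $P$ be a nonzero polynomial on $\X$. Suppose that $K$ additive heads compute $\one\{P(h(x))>0\}$ for infinitely many $m$. Then there are additive $K$-fractions $G_\nu=N_\nu/\prod_jb_{j,\nu}$ such that $N_\nu\to N$ and $b_{j,\nu}\to\bar b_j$ coefficientwise, where
\[
N\ne0,\qquad NP\ge0\text{ on }\X,\qquad \bar b_j>0\text{ on the interior of }\X.
\]
\end{corollary}

\begin{proof}
Take increasing finite sets $\Gamma_\nu\subset\{P\ne0\}$ whose union is dense in $\X$. For each $\nu$, Theorem~\ref{thm:transfer} with $m$ large gives an additive $G_\nu$ with $G_\nu P>0$ on $\Gamma_\nu$. Rescale the top and bottom of each term so that $b_{j,\nu}=1$ at the center of $\X$. Positivity on $\X$ then bounds the coefficients of $b_{j,\nu}$. Multiply $G_\nu$ by a positive constant so that the coefficient vector of $N_\nu$ has norm one. Both operations preserve~\eqref{eq:frac}, and a convergent subsequence has the stated properties.
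\end{proof}

\section{Three Letters: A Polynomial Separation}\label{sec:three}

\subsection{The rank-one obstruction}

Call two probability measures on $\X$ \emph{twins} if $p^\top Xt$ has the same law under both, for every $p\in\R^d$ and $t\in\R^q$.

\begin{lemma}\label{lem:twins}
If $\mu_+$ and $\mu_-$ are twins, then $\int G\,d\mu_+=\int G\,d\mu_-$ for every additive fraction $G$.
\end{lemma}

\begin{proof}
The term~\eqref{eq:frac} equals
\begin{equation}\label{eq:log}
\frac{d}{d\eps}\Big|_{\eps=0}\log\bigl(c+\eps\dot c+(p+\eps\dot p)^\top X(t+\eps\dot t)\bigr).
\end{equation}
For small $\eps$, the argument of the logarithm is positive on the compact set $\X$. The logarithm is a function of one rank-one projection, so its two integrals agree. Differentiate under the integral sign and sum over the terms.
\end{proof}

For the rest of this section let $q=3$, $d=2$, and $n=2m$. Let $B_1$ and $B_2$ be the odd and the even positions. Use the centered coordinates $Y_{l\sigma}=X_{l\sigma}-\frac13$ for $l,\sigma\in\{1,2\}$, write $Y(x)$ for their values at $h(x)$, and define
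\[
\DET_n(x)=\one\{\det Y(x)>0\}.
\]

\subsection{Lower bound: additive layers need $\Omega(n^{1/8})$ heads}

To use the transfer theorem we must infer the sign of an integral from finitely many signs.

\begin{lemma}[Sampling]\label{lem:sample}
Let $g(\theta)=P(\theta)/\prod_{j=1}^K(1-\lambda_j\cos(\theta-\theta_j))$, where $P$ is a real trigonometric polynomial of degree at most $K$, and $\lambda_j,\theta_j$ are real with $|\lambda_j|\le1/4$. If $g$ is positive at $20K+1$ equally spaced points of the circle, then $\int_0^{2\pi}g>0$.
\end{lemma}
\noindent\emph{The proof is in Appendix~\ref{app}.}

\begin{theorem}\label{thm:det-lb}
$\Ha(\DET_n)=\Omega(n^{1/8})$. The same bound holds for layers that are only required to be correct when $|\det Y(x)|\ge1/625$.
\end{theorem}

\begin{proof}
Suppose an additive $K$-head layer is correct on these inputs.

\step{Step 1: Two circles.} Let
\[
O^+_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad
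O^-_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\]
The point $Y=sO^\pm_\theta$ lies in $\X$ for $0\le s\le1/5$, since $\sqrt2/5<1/3$. Let $\mu_\pm$ be the law of $Y=O^\pm_\theta/20$ for uniform $\theta$. Up to an additive constant, $p^\top Xt$ equals $p^\top Y\tilde t$, where $\tilde t=(t_1-t_0,\,t_2-t_0)^\top$. Under either measure, $Y\tilde t$ is uniform on the circle of radius $|\tilde t|/20$. Hence $\mu_+$ and $\mu_-$ are twins.

\step{Step 2: Transfer.} Let $\Gamma$ consist of $20K+1$ equally spaced points on each circle. The distance bound of Theorem~\ref{thm:transfer} is then at most $CK^8/m$ for an absolute constant $C$. Assume, for a contradiction, that $CK^8/m\le1/200$.

A $2\times2$ matrix with entries of size at most $1/200$ has operator norm at most $1/100$. Adding it to $O^\pm_\theta/20$ keeps the sign of the determinant and leaves both singular values at least $1/25$. The strings supplied by Theorem~\ref{thm:transfer} therefore satisfy the promise. We obtain an additive $K$-fraction $G$ that is positive at the sampled rotations and negative at the sampled reflections.

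\step{Step 3: Compare the means.} On either circle, each denominator of $G$ is a positive multiple of some $1-\lambda_j\cos(\theta-\theta_j)$. It is still positive on the concentric circle with four times the radius, so $|\lambda_j|<1/4$. Apply Lemma~\ref{lem:sample} to $G$ on the first circle and to $-G$ on the second. This gives $\int G\,d\mu_+>0>\int G\,d\mu_-$, contrary to Lemma~\ref{lem:twins}. Hence $K^8>m/(200C)$.
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{thm:det-ub}
$\Hj(\DET_n)\le3$ and $\Ha(\DET_n)\le n+2$.
\end{theorem}

\begin{proof}
For small $\eps>0$, Lemma~\ref{lem:build}(a) realizes
\[
\frac{Y_{11}}{1-\eps Y_{22}}-\frac{Y_{12}}{1-\eps Y_{21}}-\bigl(Y_{11}-Y_{12}+\eps^{3/2}\bigr)=\eps\det Y-\eps^{3/2}+O(\eps^2)
\]
with three joint heads. There are finitely many inputs, so for small $\eps$ this is positive exactly when $\det Y>0$. The additive construction is in Appendix~\ref{app}.
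\end{proof}

It is convenient to diagonalize the determinant. With
\[
\xi=\tfrac12(Y_{11}+Y_{22},\ Y_{21}-Y_{12}),\qquad \eta=\tfrac12(Y_{11}-Y_{22},\ Y_{21}+Y_{12}),
\]
we have $\det Y=|\xi|^2-|\eta|^2$.

\begin{remark}[Other positional schemes]
Let $e_1,e_2,e_3$ be unit vectors in the plane with sum zero. Then
\[
\sum_{j=1}^3\frac1{1-\eps\,e_j\cdot\xi}-\sum_{j=1}^3\frac1{1-\eps\,e_j\cdot\eta}=\tfrac32\eps^2\det Y+O(\eps^3).
\]
After one numerator is lowered by $\eps^{5/2}$, these six heads compute $\DET_n$. Only the query has a nonzero value, and each score has the form $c_\sigma+(-1)^ic'_\sigma$. Rotary encoding~\cite{rope} with frequencies $0$ and $\pi$ produces such scores with no position vectors at all. By contrast, a position-dependent bias on the scores, as in~\cite{alibi}, preserves~\eqref{eq:additive}, so Theorem~\ref{thm:det-lb} applies to it.
\end{remark}

\subsection{Two joint heads already defeat any constant}

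\begin{theorem}\label{thm:two}
Let $P=\xi_1(\xi_1+\xi_2)$ and $f_n(x)=\one\{P(h(x))>0\}$. Then $\Hj(f_n)\le2$, while $\Ha(f_n)\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound use $\xi_1/(1-\eps(\xi_1+\xi_2))-(\xi_1+\eps^{3/2})$.

Suppose $K$ additive heads suffice for infinitely many $n$, and let $G=N/\prod_j\bar b_j$ come from Corollary~\ref{cor:limit}. Every smooth function of a single form $p^\top Y\tilde t$ is annihilated by the ultrahyperbolic operator
\[
\frac{\partial^2}{\partial Y_{11}\partial Y_{22}}-\frac{\partial^2}{\partial Y_{12}\partial Y_{21}}=\tfrac14(\Delta_\xi-\Delta_\eta).
\]
By~\eqref{eq:log}, so is every additive fraction, and hence so is $G$ near $Y=0$. Expand $G$ there into parts homogeneous in $\xi$, and let $G_s(\xi,\eta)$ be the nonzero part of lowest degree $s$. The degree-$(s-2)$ part of the equation says $\Delta_\xi G_s=0$.

Fix a small $\eta$ with $G_s(\cdot,\eta)\ne0$. Letting $\xi\to0$ along rays in $GP\ge0$ gives $G_sP\ge0$. So $G_s(\cdot,\eta)$ and $P$ change sign at the same points of the unit circle. The sign changes of a homogeneous harmonic polynomial in the plane are equally spaced. Those of $P$ have gaps $\pi/4$ and $3\pi/4$, a contradiction.
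\end{proof}

The same definition works over any larger alphabet, and the lower bound follows by restriction to three letters. One joint head computes the sign of an affine function, which takes at most $q-1$ additive heads by Lemma~\ref{lem:build}(c). Together with Theorem~\ref{thm:bin-ub} below, this shows that $k$ joint heads have a length-independent additive simulation if and only if $k=1$ or $q=2$.

\section{A Dichotomy for Counting Tasks}\label{sec:dichotomy}

For tasks with a margin, twins are the only obstruction. Fix $d$, $q$, and disjoint nonempty compact sets $A_+,A_-$ in the interior of $\X$. Let $\gamma>0$ be less than half the distance between them. Let $f_{\gamma,m}$ be the partial function on $\Sigma^{dm}$ that is $1$ when $h(x)$ is within $\gamma$ of $A_+$, and $0$ when $h(x)$ is within $\gamma$ of $A_-$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
As $m\to\infty$, with $\kappa=d(q-1)$:
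\begin{enumerate}
\item[(a)] $\Hj(f_{\gamma,m})=O(1)$ for every such $\gamma$.
\item[(b)] If no twins $\mu_+,\mu_-$ are supported on $A_+,A_-$ respectively, then $\Ha(f_{\gamma,m})=O(1)$ for all sufficiently small $\gamma$.
\item[(c)] If such twins exist, then $\Ha(f_{\gamma,m})=\Omega\bigl(m^{1/(6\kappa^2+9\kappa+5)}\bigr)$ for every such $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Consider the closed span, in $C(\X)$, of the functions $1/b$ with $b$ affine and positive. Differentiating $1/(1-\eps\ell)$ at $\eps=0$ shows that it contains every power of every linear form $\ell$. It thus contains all polynomials, and so equals $C(\X)$. Some finite combination of the functions $1/b$ therefore has the required signs on the two closed neighborhoods. Apply Lemma~\ref{lem:build}(a).

\medskip
\emph{Part (b).} Let $V$ be the span of the functions $1/(c+p^\top Xt)$ with $c,p,t$ strictly positive. Any multiple of such a function is one additive head at every length: give letter $\sigma$ in block $l$ the weight $p_lt_\sigma/m$ and value $0$, and give the query weight $c$. If some member of $V$ is positive on $A_+$ and negative on $A_-$, continuity finishes the proof.

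Otherwise $V$ misses the open convex cone of such functions in $C(A_+\cup A_-)$. The Hahn--Banach and Riesz theorems give nonnegative measures $\mu_\pm$ on $A_\pm$, not both zero, such that $\mu_+-\mu_-$ annihilates $V$. Expanding in powers of $1/c$ gives
\[
\int(p^\top Xt)^s\,d\mu_+=\int(p^\top Xt)^s\,d\mu_-\qquad(s=0,1,2,\dots).
\]
Both sides are polynomials in $(p,t)$, so the identity extends from positive to all $p,t$. The case $s=0$ lets us normalize both measures to mass one. Moments determine a compactly supported law, so $\mu_+$ and $\mu_-$ are twins, contrary to hypothesis.

\medskip
\emph{Part (c).} Decreasing $\gamma$ makes the task easier, so assume that the two $\gamma$-neighborhoods in $\R^\kappa$ lie in $\X$. Suppose $K$ additive heads compute $f_{\gamma,m}$, and put
\[
\delta=\frac\gamma{4K},\qquad L=\frac{\kappa K^2}{\delta},\qquad \theta=(4\kappa K^2)^{-\kappa},\qquad \omega=\frac\theta{5L}.
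\]
Let $\Gamma$ be the set of points of $\omega\mathbb Z^\kappa$ within $\gamma/2$ of $A_+\cup A_-$. Then $|\Gamma|=O(K^{\kappa(2\kappa+3)})$, and the distance bound of Theorem~\ref{thm:transfer} is $O(K^{6\kappa^2+9\kappa+5}/m)$. We show that this bound exceeds $\gamma/2$. If not, there is an additive $K$-fraction $G=N/B$, with $B=\prod_jb_j$, that has the required sign at every point of $\Gamma$.

Fix $X\in A_+$ and let $Q=X+[-\delta,\delta]^\kappa$. Each $b_j$ is positive within distance $\gamma$ of $X$, so $|b_j/b_j(X)-1|\le1/(4K)$ on $Q$. It follows that $\max_QB\le2\min_QB$.

Let $S=\max_Q|N|>0$. By Markov's inequality, $N$ is $LS$-Lipschitz on $Q$ in the maximum norm. Every point of $Q$ is within $\omega$ of a point of $\Gamma\cap Q$, so $N\ge-\theta S/5$ on $Q$. In particular $N=S$ somewhere on $Q$. Thus $N\ge S/2$ on a subcube of side $1/(2L)$, which has relative volume $\theta$. The average of $G$ over $Q$ is therefore at least
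\[
\frac{\theta S}{2\max_QB}-\frac{\theta S}{5\min_QB}>0.
\]
In the same way, the average is negative for every $X\in A_-$. But translating two twins by a common vector $Z\in[-\delta,\delta]^\kappa$ gives twins again. Integrating Lemma~\ref{lem:twins} over $Z$ shows that these averages have the same mean under $\mu_+$ and $\mu_-$, a contradiction.
\end{proof}

\begin{remark}[When additive layers are universal]
If $q=2$ or $d=1$, every linear form on $\X$ is a rank-one projection plus a constant. Twins are then equal, and case~(b) always holds. If $q\ge3$ and $d\ge2$, a small copy of the two circles of Theorem~\ref{thm:det-lb} falls under case~(c). So additive layers solve all these tasks with boundedly many heads exactly when there are two letters or one block.
\end{remark}

\section{Two Letters: The Exact Price}\label{sec:binary}

Let $\mathcal F_k^{\mathrm{joint}}$ and $\mathcal F_k^{\mathrm{add}}$ be the classes of Boolean functions, of any arity, computed with $k$ heads in the two regimes. This section proves that
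\[
\mathcal F_k^{\mathrm{joint}}\subseteq\mathcal F_K^{\mathrm{add}}\quad\Longleftrightarrow\quad K\ge2^k-1.
\]

\subsection{Lower bound: $2^k-2$ additive heads are too few}

Let $q=2$ and $d=4k$, and let $s_l$ be the frequency of $1$ in block $l$, so that $\X=[0,1]^{4k}$. For $j\in[k]$ put
\[
y_j=s_{4j-3}-s_{4j-2},\qquad z_j=2+s_{4j-1}-s_{4j},\qquad\text{and let}\qquad g_{k,m}(x)=\one\Bigl\{\sum_{j=1}^k\frac{y_j}{z_j}>0\Bigr\}.
\]
By Lemma~\ref{lem:build}(a), $\Hj(g_{k,m})\le k$.

For a formal power series $E$, let $\dim\partial E$ be the dimension of the span of its partial derivatives of all orders, including order zero. The next lemma is standard.

\begin{lemma}\label{lem:initial}
Give each variable weight $0$ or $1$, and let $L$ be the nonzero part of $E$ of lowest weight. Then $\dim\partial L\le\dim\partial E$.
\end{lemma}

\begin{proof}
Take multi-indices $\mu$ for which the $\partial^\mu L$ are linearly independent, and a nontrivial combination $\sum c_\mu\partial^\mu E$. Let $w$ be the largest weight of a $\mu$ with $c_\mu\ne0$. The part of the combination of weight $\operatorname{wt}(L)-w$ is $\sum_{\operatorname{wt}(\mu)=w}c_\mu\partial^\mu L$, which is nonzero.
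\end{proof}

\begin{theorem}\label{thm:bin-lb}
For every $k\ge1$ and all sufficiently large $m$, $\Ha(g_{k,m})\ge2^k-1$.
\end{theorem}

\begin{proof}
Suppose $K$ additive heads compute $g_{k,m}$ for infinitely many $m$. We show that $K\ge2^k-1$. Apply Corollary~\ref{cor:limit} to
\[
P=\sum_{j=1}^ky_j\prod_{l\ne j}z_l,
\]
obtaining $G_\nu$, $N$, and $\bar b_1,\dots,\bar b_K$. Complete the $y_j$ and $z_j$ to affine coordinates on $\R^{4k}$.

\step{Step 1: $P$ divides $N$.} The polynomial $P$ is irreducible, because it is a linear form in $y$ whose coefficients have no common factor. At the center of $\X$ we have $P=0$ and $\partial P/\partial y_1>0$. Near that point, the zero set of $P$ is the graph of a rational function $y_1=\phi$ of the other coordinates, and $P$ changes sign across it. Since $NP\ge0$, the polynomial $N$ vanishes on this piece of the graph. Substituting $y_1=\phi$ in $N$ thus gives the zero rational function. By Gauss's lemma, $P$ divides $N$.

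\step{Step 2: Find a singular point that is not a pole.} The slope of the denominator of~\eqref{eq:frac} in $s_l$ is $p_l(t_1-t_0)$. So the slopes of each limit $\bar b_i$ are all nonnegative or all nonpositive. Hence $\bar b_i$ is either a positive constant or is nonconstant along the all-ones direction. Moving in that direction changes no $y_j$ or $z_j$. We can therefore choose $o\in\R^{4k}$ with
\[
y_j(o)=z_j(o)=0\ \text{ for all }j,\qquad \bar b_i(o)\ne0\ \text{ for all }i.
\]
Take $o$ as the origin. The Taylor coefficients of the rational functions $G_\nu$ at $o$ converge to those of $G=N/\prod_i\bar b_i$. The polynomial $P$ is now homogeneous of degree $k$. So the lowest-degree part $L$ of the series $G$ is a nonzero multiple of $P$.

\step{Step 3: Each head gives two dimensions.} For large $\nu$ we can write
\[
G_\nu=G_\nu(o)+\sum_{i=1}^K\frac{\alpha_{i,\nu}}{1-\ell_{i,\nu}},
\]
with linear forms $\alpha_{i,\nu},\ell_{i,\nu}$ vanishing at $o$. Put $E_\nu=\sum_i\alpha_{i,\nu}\exp(\ell_{i,\nu})$. All derivatives of $E_\nu$ lie in the span of the $2K$ series $\exp(\ell_{i,\nu})$ and $\alpha_{i,\nu}\exp(\ell_{i,\nu})$.

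For $r\ge1$, the degree-$r$ part of $E_\nu$ is that of $G_\nu$ divided by $(r-1)!$. So $E_\nu$ converges coefficientwise to a series $E$ whose lowest-degree part is a nonzero scalar multiple of $L$. The condition $\dim\partial E_\nu\le2K$ is the vanishing of minors in the coefficients, so it passes to the limit. Lemma~\ref{lem:initial} gives $\dim\partial L\le2K$.

\step{Step 4: Count the derivatives of $L$.} Divide the coordinates into $k$ groups, with $y_j,z_j$ in group $j$ and the other $2k$ coordinates in group $1$. Then $P$ is homogeneous of degree one in each group. Replace $L$ by its lowest-degree part in each group in turn. The result is still a nonzero multiple of $P$, and by Lemma~\ref{lem:initial} it still has $\dim\partial L\le2K$. It is homogeneous of some degree $\delta_j\ge1$ in group $j$.

For $S\subseteq[k]$, let $W_S$ be spanned by the derivatives of $L$ of order $\delta_j$ in each group $j\in S$ and order zero in the other groups. These spaces have different multidegrees, so their sum is direct. Arrange the coefficients of $L$ in a matrix, with rows indexed by monomials in the groups of $S$ and columns by monomials in the remaining groups. Its rank is $\dim W_S$, which is therefore at least one.

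If $S\ne\varnothing,[k]$ and the rank were one, $L$ would be a polynomial in the groups of $S$ times a polynomial in the other groups. The irreducible $P$ would divide one factor. This is impossible, since $P$ involves every group. Thus
\[
2K\ge\sum_{S\subseteq[k]}\dim W_S\ge2(2^k-2)+2=2(2^k-1).\qedhere
\]
\end{proof}

\subsection{Matching upper bound: $2^k-1$ additive heads suffice}

\begin{theorem}\label{thm:bin-ub}
If $f:\{0,1\}^n\to\{0,1\}$ has $\Hj(f)\le k$, then $\Ha(f)\le2^k-1$.
\end{theorem}

\begin{proof}
Write~\eqref{eq:normal} as $F=\sum_{j=1}^ka_j/b_j$. The polynomial $\Pi=\sum_ja_j\prod_{l\ne j}b_l$ is nonzero on the cube and has the sign of $F$. For $S\subseteq[k]$, put $a_S=\sum_{j\in S}a_j$ and $b_S=\sum_{j\in S}b_j$. Inclusion--exclusion gives the polarization identity
\[
\sum_S(-1)^{k-|S|}(b_S+\tau a_S)^r=
\begin{cases}0,&1\le r<k,\\ k!\prod_j(b_j+\tau a_j),&r=k.\end{cases}
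\]
Differentiating at $\tau=0$ shows that $\sum_S(-1)^{k-|S|}a_Sb_S^{r-1}$ is zero for $1\le r<k$ and equals $(k-1)!\,\Pi$ for $r=k$. With $c(x)=1+\sum_ix_i$, the geometric series gives
\[
\sum_{S\ne\varnothing}(-1)^{k-|S|}\frac{a_S}{c-\eps b_S}=\eps^{k-1}(k-1)!\,\frac{\Pi}{c^k}+O(\eps^k).
\]
For small $\eps>0$, this has the sign of $\Pi$ on the whole cube, and every denominator is positive and strictly increasing in every bit. By Lemma~\ref{lem:build}(b), each of the $2^k-1$ terms is one additive head.
\end{proof}

\section{Conclusion}

The way position enters the embedding can decide whether a task needs three heads or polynomially many. Over three or more letters, rank-one projections determine which counting tasks an additive layer can solve with boundedly many heads. Over two letters, the worst-case cost of replacing $k$ joint heads is $2^k-1$. Two quantitative questions remain.

\paragraph{The exponent.}
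The additive head complexity of $\DET_n$ lies between $\Omega(n^{1/8})$ and $n+2$. Our exponent comes from the number of positions frozen in Lemma~\ref{lem:markov}, and we have no reason to think it is optimal.

\paragraph{The length at which the binary price is paid.}
Theorem~\ref{thm:bin-lb} uses a limit and gives no explicit bound on $m$. Are $2^k-1$ heads already needed at length $2^{O(k)}$?

\section{Related Work}

\paragraph{Head counts and positional information.}
Tesfaye, Kujawa, Rajaraman, and Sundaram~\cite{twoheads} separate two heads from one. Parity lower bounds for one layer appear in~\cite{ksw,hsu,hsuxu,rst}, and symmetric Boolean functions are settled in~\cite{hsuxu,vdrs}. Those are one-block problems over two letters, where our obstructions do not arise. Transformers with additive embeddings, depth, and feed-forward layers are universal approximators~\cite{yun}. Our lower bounds concern one attention layer with a linear read-out, and make no claim about those larger models.

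\paragraph{Ridge functions.}
Ridge functions whose directions lie on a proper algebraic cone do not have dense span; see Lin and Pinkus~\cite{linpinkus}. For rank-one $2\times2$ directions, the associated equation is the one studied by John~\cite{john}, and the equality of means on the two circles is an instance of \'Asgeirsson's theorem~\cite{asgeirsson}. These facts are classical. What we add is that additive heads obey them, and that they constrain layers with arbitrary position vectors on finite strings.

\paragraph{Polynomial methods.}
The maximum-volume bases in Lemma~\ref{lem:markov} are the barycentric spanners of Awerbuch and Kleinberg~\cite{ak}. Bounding a sum of differences by Markov's inequality follows Nisan and Szegedy~\cite{ns} and Filmus, Hatami, Keller, and Lifshitz~\cite{fhkl}. Grebennikov and Kwan~\cite{gk} study a related anti-concentration problem for polynomials in few linear forms. The dimension of partial derivatives is the measure of Nisan and Wigderson~\cite{nw}. Forbes, Shpilka, Tzameret, and Wigderson~\cite{fstw} use leading terms to prove lower bounds for all multiples of a polynomial, as we do in Theorem~\ref{thm:bin-lb}.

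\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
(a) Write $b=b_0+\sum_ib_i(x_i)$ with $\min_\sigma b_i(\sigma)=0$, so that $b_0>0$. Take $r_?=b_0/(n+1)$ and $r_{\sigma,i}=b_i(\sigma)+r_?$. Take $u_?=a_0/r_?$ and $u_{\sigma,i}=a_i(\sigma)/r_{\sigma,i}$.

(b) Write $b=b_0+\sum_ib_ix_i$ and $a=a_0+\sum_ia_ix_i$. Choose $\eps>0$ with $r_?=b_0-\eps\sum_ib_i>0$. In~\eqref{eq:additive} take $p_i=b_i$, $t=(\eps,1+\eps)$, $\alpha_i=a_i/b_i$, and $\beta=0$. Choose $u_?$ so that $r_?u_?=a_0-\eps\sum_ia_i$.

(c) Write $a=a_0+\sum_{\sigma\ne0}\sum_ia_{i\sigma}\one\{x_i=\sigma\}$. For the head of letter $\sigma$, take $r_?=1$, $p_i=\eps$, $t_\sigma=1$, all other entries of $t$ equal to $\eps$, $\alpha_i=a_{i\sigma}/\eps$, and $\beta=0$. As $\eps\to0$, the head tends to $u_?+\sum_ia_{i\sigma}\one\{x_i=\sigma\}$. Let the query values sum to $a_0$.
\end{proof}

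\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Scale so that $\max_\R|g|=1$. Then $|P|\le(5/4)^K$ on $\R$. By the maximum principle, $|P|\le2^K(5/4)^K$ on the strip $|\operatorname{Im}\theta|\le\ln2$. On this strip $|\cos(\theta-\theta_j)|\le5/4$, so each factor of the denominator has modulus at least $11/16$. Thus $|g|\le4^K$ there, and the Fourier coefficients satisfy $|\hat g(l)|\le4^K2^{-|l|}$.

Let $g_0$ be the Fourier series truncated to $|l|\le10K$. It has the same mean as $g$, and $|g-g_0|\le\eps:=2^{1-8K}$ on $\R$. Let $M=20K+1$, and let $A$ be the average of $|g_0|$ over the $M$ sample points. Each of the $M$ Fourier coefficients of $g_0$ equals its discrete version on these points, so it has modulus at most $A$. Hence $1-\eps\le\max|g_0|\le MA$.

At the sample points $g_0\ge-\eps$, so $g_0\ge|g_0|-2\eps$. The mean of $g_0$ is therefore at least $(1-\eps)/M-2\eps$. This is positive, because $2^{1-8K}(40K+3)<1$ for $K\ge1$.
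\end{proof}

\begin{proof}[Proof of the additive bound in Theorem~\ref{thm:det-ub}]
Let $C_\sigma$ be the number of occurrences of $\sigma$ in $B_2$. Up to an affine function,
\[
m^2\det Y=\sum_{i\in B_1}\bigl(\one\{x_i=1\}C_2-\one\{x_i=2\}C_1\bigr).
\]
Fix $i\in B_1$. Take a head with $r_?=c$, $u_?=0$, $t=(1,\eps^2,1)$, $\alpha=0$, and $\beta=(0,0,c)$. Let its position weights be $1/\eps$ at $i$, $1$ on $B_2$, and $\eps$ elsewhere. As $\eps\to0$, the head tends to
\[
c\,\one\{x_i=2\}+\one\{x_i=1\}\frac{c\,C_2}{c+C_0+C_2}.
\]
For large $c$, this is an affine function plus an arbitrarily good approximation of $\one\{x_i=1\}C_2$. Exchanging letters $1$ and $2$ gives the other product. This uses $2m=n$ heads. By Lemma~\ref{lem:build}(c), two more heads supply any affine correction. So $n+2$ heads approximate $\det Y-1/(18m^2)$ arbitrarily well. Since $9m^2\det Y$ is an integer, a close enough approximation computes $\DET_n$.
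\end{proof}

\begin{thebibliography}{FSTW16}
\small

\bibitem[AK08]{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.

\bibitem[\'Asg37]{asgeirsson} L.~\'Asgeirsson. \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.~Ordnung mit konstanten Koeffizienten. \emph{Math. Ann.} 113, 1937.

\bibitem[FHKL16]{fhkl} Y.~Filmus, H.~Hatami, N.~Keller, and N.~Lifshitz. On the sum of the $L_1$ influences of bounded functions. \emph{Israel J. Math.} 214, 2016.

\bibitem[FSTW16]{fstw} M.~Forbes, A.~Shpilka, I.~Tzameret, and A.~Wigderson. Proof complexity lower bounds from algebraic circuit complexity. \emph{CCC}, 2016.

\bibitem[GK25]{gk} A.~Grebennikov and M.~Kwan. Geometric Littlewood--Offord problems via lattice point counting. arXiv:2505.24699, 2025.

\bibitem[Hsu26]{hsu} D.~Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

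\bibitem[HX26]{hsuxu} D.~Hsu and M.~Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

\bibitem[Joh38]{john} F.~John. The ultrahyperbolic differential equation with four independent variables. \emph{Duke Math. J.} 4, 1938.

\bibitem[KSW26]{ksw} A.~Kozachinskiy, T.~Steifer, and P.~Wa\l\k{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

\bibitem[LP93]{linpinkus} V.~Ya.~Lin and A.~Pinkus. Fundamentality of ridge functions. \emph{J. Approx. Theory} 75, 1993.

\bibitem[MP69]{mp} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[NS94]{ns} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.

\bibitem[NW97]{nw} N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Comput. Complexity} 6, 1996/97.

\bibitem[PSL22]{alibi} O.~Press, N.~Smith, and M.~Lewis. Train short, test long: attention with linear biases enables input length extrapolation. \emph{ICLR}, 2022.

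\bibitem[RST26]{rst} R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

\bibitem[Sta69]{starr} R.~Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.

\bibitem[Su+21]{rope} J.~Su et al. RoFormer: enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.

\bibitem[TKRS26]{twoheads} A.~Tesfaye, Z.~Kujawa, R.~Rajaraman, and R.~Sundaram. Two (narrow) heads are better than (an arbitrarily wide) one. \emph{ICLR}, 2026.

\bibitem[Vas+17]{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[VDRS26]{vdrs} K.~Viswanathan, P.~Dimitrov, S.~Rocca, and S.~Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

\bibitem[Yun+20]{yun} C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~Reddi, and S.~Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.

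\end{thebibliography}

\end{document}
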